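# Polynomial-time learning in varieties of the form V∗LI from positive data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cascade method of García and Ruiz infers a language of $\mathbf V*\mathbf{LI}$ by computing, for a window length $k$, the smallest language containing the sample in the family defined by $\mathbf V$, or by a larger variety $\mathbf W$. We ask which finite monoids belong to some $\mathbf W$ for which this takes time polynomial in $k$ and in the size of the sample. If $\mathbf W$ ranges over the subvarieties of finite wreath products of finitely generated varieties, and $\mathrm P\neq\mathrm{NP}$, they are exactly the monoids whose subgroups are solvable. The positive half is unconditional and gives deterministic automata of cubic size. If $\mathbf W$ must be finitely generated, they are exactly the monoids of $\mathbf{DA}$ when the output may be nondeterministic, and exactly the $\mathcal R$-trivial monoids when it must be deterministic. These two results need no complexity assumption. All the lower bounds hold over two letters.

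*Keywords:* Grammatical inference; Varieties of languages; Cascade product; Solvable monoids

## 1. Introduction

The regular languages cannot be identified in the limit from positive data [9], so work in this model has concentrated on subfamilies, such as the reversible languages [3], the strictly testable languages [8] and their generalizations [11]. The usual learner outputs the smallest language of the family that contains the sample. Such learners are studied in general in [12].

García and Ruiz [7] gave several of these algorithms a common algebraic form. To infer a language of $\mathbf V*\mathbf{LI}$, they replace each example by its sequence of windows of length $k$, solve the inference problem for $\mathbf V$ over the alphabet of windows, and take a cascade product with the window transducer. They suggest that the scheme could serve for every variety of this form.

The aim of this paper is to find out when the scheme is efficient. For a fixed alphabet and a fixed $k$ the family is finite, so the question only has content when these are part of the input. The base case then works over many letters, and its automaton may be exponential in their number. This already happens for the locally testable languages. It is avoided in [7] by recording the order in which windows first appear, that is, by passing to a larger variety. The base automaton given there for the periodic locally testable languages remains exponential.

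A learner for a larger locally finite variety still identifies all the original languages. We therefore ask which finite monoids $M$ belong to *some* variety $\mathbf W$ whose smallest languages can be computed in polynomial time. Since the output is prescribed, a learner cannot gain time by postponing its answers, as it can under weaker definitions [17]. We obtain three boundaries.

- If all subgroups of $M$ are solvable, such a $\mathbf W$ exists, and the output is a deterministic automaton of cubic size. This covers every aperiodic monoid, and so the finitely generated base cases of all levels of the dot-depth hierarchy. Our $\mathbf W$ is a finite wreath product of finitely generated varieties. If $M$ has a nonsolvable subgroup, no subvariety of such a product will do, unless $\mathrm P=\mathrm{NP}$.
- With nondeterministic output, $\mathbf W$ can be chosen finitely generated if and only if $M\in\mathbf{DA}$. The same condition characterizes the existence of a locally finite $\mathbf W$, of any kind, for which examples of length polynomial in the number of possible windows also suffice.
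- With deterministic output, $\mathbf W$ can be chosen finitely generated if and only if $M$ is $\mathcal R$-trivial.

Time is measured against the size of the sample. We do not claim that few examples suffice.

The positive half of the third result is essentially in [6,7]. For the second we use the rankers of [19,22], and the languages we obtain are unambiguous products in the sense of Schützenberger [18]. For the first we apply the order of appearance to the edges of a Cayley graph. Sets of traversed edges occur in [14], and iterated paths in Cayley graphs solve the word problem of free solvable groups in [16].

The closest earlier hardness results say that checking identities is coNP-complete in a finite nonsolvable group [13], and in a finite semigroup containing one [2]. We need hardness for every variety lying between such a group and a wreath product of finitely generated varieties, and these need not be finitely generated. The proof also uses ideas of Maurer and Rhodes [15] and Barrington [4].

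## 2. Definitions and notation

For the standard facts on finite monoids used below, see [1].

### 2.1. Languages and automata

Alphabets are finite, and $\varepsilon$ is the empty word. The prefix and suffix of length $j$ of a word $w$ are $i_j(w)$ and $f_j(w)$; both equal $w$ if $|w|<j$. A *sample* is a finite set of words $S$, and its size is $\|S\|=\sum_{w\in S}(|w|+1)$. Its set of prefixes $\Pr(S)$ has at most $\|S\|$ elements.

An *automaton* may be nondeterministic and have several initial states. It is *unambiguous* if no word has two accepting runs. A deterministic automaton (DFA) may have undefined transitions.

### 2.2. Monoids and varieties

A *variety* is a class of finite monoids closed under division and finite products. It is *finitely generated* if it is the least variety $\langle M\rangle$ containing some finite monoid $M$.

For $u,v\in X^*$, we write $u\equiv_{\mathbf V}v$ if every morphism from $X^*$ into a member of $\mathbf V$ agrees on $u$ and $v$. For $\mathbf V=\langle M\rangle$ we write $\equiv_M$, and it suffices to consider morphisms into $M$. The union of the classes of the words of $S$ is denoted $[S]_{\mathbf V}$.

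These congruences are preserved by all morphisms between free monoids, including erasing ones. A variety is *locally finite* if they all have finite index. Conversely, a family of congruences of finite index that is preserved by morphisms comes from a locally finite variety, namely the one generated by the quotients. We say that $\mathbf V$ *preserves letters* if equivalent words contain the same letters.

Let $\mathbf U$ and $\mathbf V$ be locally finite, and let $[u]$ be the $\equiv_{\mathbf V}$-class of $u$. The sequence of edges that $u=x_1\cdots x_l$ follows in the Cayley graph of $X^*/{\equiv_{\mathbf V}}$ is
$$\pi_{\mathbf V}(u)=([\varepsilon],x_1)([x_1],x_2)\cdots([x_1\cdots x_{l-1}],x_l).$$
The variety $\mathbf U*\mathbf V$ generated by wreath products is locally finite, and [1, Chapter 10]
$$u\equiv_{\mathbf U*\mathbf V}v\iff u\equiv_{\mathbf V}v\ \text{ and }\ \pi_{\mathbf V}(u)\equiv_{\mathbf U}\pi_{\mathbf V}(v).\tag{1}$$
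This product is associative. A variety has *finite depth* if it is contained in a finite product of finitely generated varieties.

For a given finite monoid, $\omega$ denotes a positive integer such that all $\omega$-th powers are idempotent. The variety $\mathbf R$ of $\mathcal R$-trivial monoids is defined by $(xy)^\omega x=(xy)^\omega$, and $\mathbf{DA}$ by $(xy)^\omega x(xy)^\omega=(xy)^\omega$. A monoid is *solvable* if all its subgroups are. We have $\mathbf R\subset\mathbf{DA}$, and the monoids of $\mathbf{DA}$ have only trivial subgroups.

We use three finitely generated varieties with simple congruences. Two words are equivalent

- for $\mathbf R_1$, if they have the same list of letters in order of first occurrence;
- for the flip-flop $U_2$ (two right zeros and an identity), if they have the same list of letters in order of last occurrence;
- for $\mathbb Z_p$, if each letter occurs equally often in both, modulo $p$.

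**Theorem 1** (Krohn and Rhodes [23]). *A finite solvable monoid belongs to a product $\langle P_t\rangle*\cdots*\langle P_1\rangle$ in which each $P_j$ is $U_2$ or a cyclic group of prime order.*

The next construction is used in [2] with $K=X^*$.

**Lemma 2.** *Let $N$ be a finite monoid and $K$ a submonoid of $X^*$. Let $K_0\subseteq K$ be a finite set with $\varphi(K_0)=\varphi(K)$ for every morphism $\varphi:X^*\to N$. Let $E$ be the $\omega$-th power of the product of all words of $K_0$. Then, for every $\varphi$, the set $\varphi(EKE)$ is a group with identity $\varphi(E)$.*

**Proof.** The product contains a factor mapped into the minimal ideal of $\varphi(K)$. So $\varphi(E)$ is an idempotent of that ideal, and its local monoid is a group. □

### 2.3. Inference and learning in the limit

Let $k\ge1$ and $\#\notin A$. For $w=a_1\cdots a_l\in A^*$, the $i$-th letter of $\tau_k(w)$ is the *window* $f_k(\#^{k-1}a_1\cdots a_i)$. The map $\tau_k$ is computed by a sequential machine whose state after reading $w$ is $f_{k-1}(w)$.

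As in [7,20], put $u\sim_{\mathbf W,k}v$ if $u=v$, or if both words have length at least $k$ and
$$i_{k-1}(u)=i_{k-1}(v),\qquad f_{k-1}(u)=f_{k-1}(v),\qquad \tau_k(u)\equiv_{\mathbf W}\tau_k(v).$$
For locally finite $\mathbf W$, the unions of classes form the $k$-th family of languages of $\mathbf W*\mathbf{LI}$. The smallest one containing $S$ is the union $[S]_{\mathbf W,k}$ of the classes that meet $S$.

The hypothesis $[S]_{\mathbf W,k}$ equals a target of this family exactly when the sample meets every class contained in the target. Since there are finitely many classes, the family is identified in the limit. So is the $k$-th family of every $\mathbf V\subseteq\mathbf W$.

**Definition 3.** Let $\mathbf W$ be a locally finite variety.

- $\mathbf W$ has *polynomial inference* if an automaton for $[S]_{\mathbf W,k}$ can be computed from $A$, $k$ and $S$ in time polynomial in $|A|+k+\|S\|$.
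- The inference is *deterministic* if the output is a DFA.
- $\mathbf W$ has *short examples* if there is a polynomial $P$ such that, for all $k$ and all $A$ with $|A|\ge2$, every class of $\sim_{\mathbf W,k}$ contains a word of length at most $P(|A|^k)$.

## 3. The general method

We first relate the problem, in both directions, to the base case over arbitrary alphabets. The following proposition is the cascade construction of [7], with a count of states and an end marker to select the final ones.

**Proposition 4.** *Let $\mathbf W$ preserve letters. Put $\sigma(w)=\tau_k(w)\,\$_{f_{k-1}(w)}$, where the $\$_s$ are new letters. From an automaton with $m$ states for $[\sigma(S)]_{\mathbf W}$, one can compute in polynomial time an automaton for $[S]_{\mathbf W,k}$ with at most $m\|S\|$ states. It has at most $m|A|^k$ states if $|A|\ge 2$. Determinism and unambiguity are preserved.*

**Proof.** We claim that $u\sim_{\mathbf W,k}v$ if and only if $\sigma(u)\equiv_{\mathbf W}\sigma(v)$. The forward implication is immediate. Conversely, equivalent words $\sigma(u)$ and $\sigma(v)$ contain the same letters. These determine $f_{k-1}$, $i_{k-1}$ and whether the length is at least $k$. If both lengths are less than $k$, then $u=v$. Otherwise, erasing the marker gives $\tau_k(u)\equiv_{\mathbf W}\tau_k(v)$.

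Take as states the pairs $(q,s)$, where $q$ is a state of the given automaton and $s=f_{k-1}(p)$ for some $p\in\Pr(S)$. On a letter $a$, the second component becomes $f_{k-1}(sa)$ and the first reads the corresponding window. No other values of $s$ are needed, because accepted words use only windows of the sample. A pair is initial if $q$ is initial and $s=\varepsilon$. It is final if $\$_s$ leads from $q$ to a final state.

This automaton accepts $u$ exactly when the given one accepts $\sigma(u)$. Distinct accepting runs on $u$ give distinct accepting runs on $\sigma(u)$. □

**Proposition 5.** *Let $|X|=n\ge1$ and $k=\lceil\log_2n\rceil+2$. There is a map $\kappa:X^*\to\{a,b\}^*$, computable in polynomial time, with $|\kappa(u)|=k(2|u|+1)$, such that for every variety $\mathbf W$,*
$$u\equiv_{\mathbf W}v\iff\kappa(u)\sim_{\mathbf W,k}\kappa(v).$$
*If $[\kappa(S)]_{\mathbf W,k}$ has an automaton (a DFA) with $m$ states, then so does $[S]_{\mathbf W}$.*

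**Proof.** Choose distinct words $c_x\in\{a,b\}^{k-2}$ for $x\in X$. Define a morphism by $h(x)=bc_xb\,a^k$, and put $\kappa(u)=a^kh(u)$.

Every $\kappa(u)$ begins and ends with $a^k$. Moreover, $\tau_k(\kappa(u))=\tau_k(a^k)g(u)$, where the morphism $g$ sends $x$ to the list of factors of length $k$ of $a^{k-1}h(x)$. This proves the forward implication.

Exactly one window in the list $g(x)$ begins and ends with $b$, namely $bc_xb$. The morphism that sends each $bc_xb$ to $x$ and erases the other windows recovers $u$ from $\tau_k(\kappa(u))$. This proves the converse.

For the last statement, start from the states reached by $a^k$ and let $x$ act as $h(x)$. □

Notice that $2^k\le 8n$ here. The transducer is therefore small, and it is not responsible for the lower bounds below.

The next construction enlarges any locally finite variety to one with small automata. A hypothesis may use only those edges of the Cayley graph that an example has used, and it must discover them in the same order.

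**Proposition 6.** *Let $\mathbf V$ be locally finite and $\mathbf W=\mathbf R_1*\mathbf V$. Then $\mathbf W$ contains $\mathbf V$ and preserves letters. For a nonempty sample $S$, the language $[S]_{\mathbf W}$ has a DFA with at most $\|S\|^2$ states. It can be computed in polynomial time from the partition of $\Pr(S)$ into $\equiv_{\mathbf V}$-classes.*

**Proof.** Let $\ell(u)$ list the edges of $\pi_{\mathbf V}(u)$ in order of first occurrence. By (1), $u\equiv_{\mathbf W}v$ if and only if $(\ell(u),[u])=(\ell(v),[v])$. The first assertion follows.

The states are the pairs $(\ell(p),[p'])$ with $p,p'\in\Pr(S)$. The initial state is $(\ell(\varepsilon),[\varepsilon])$, and the final states are the $(\ell(w),[w])$ with $w\in S$.

Consider a state $(\ell,q)$ and a letter $x$ such that $q=[p]$ for some $px\in\Pr(S)$. Let $\ell'$ be $\ell$ if the edge $(q,x)$ occurs in $\ell$, and $\ell$ followed by $(q,x)$ otherwise. The transition leads to $(\ell',[px])$, provided that this is a state. All other transitions are undefined.

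By induction, a word $u$ that can be read leads to $(\ell(u),[u])$. So every accepted word lies in $[S]_{\mathbf W}$.

Conversely, let $u\equiv_{\mathbf W}w\in S$. Every edge followed by $u$ is followed by $w$. For each prefix $u'$ of $u$, the list $\ell(u')$ is an initial part of $\ell(w)$, and so equals $\ell(p)$ for a prefix $p$ of $w$. Hence $u$ can be read, and it is accepted. □

## 4. Families with polynomial inference

### 4.1. Smallest language containing a sample: solvable monoids

Let $M$ be solvable, and take $P_1,\dots,P_t$ from Theorem 1. Let $\mathbf V_0$ be the trivial variety, $\mathbf V_j=\langle P_j\rangle*\mathbf V_{j-1}$, and $\mathbf W=\mathbf R_1*\mathbf V_t$. Write $I_j(u)$ for the list of last occurrences of $u$ if $P_j=U_2$, and for its letter counts modulo $p$ if $P_j=\mathbb Z_p$.

**Algorithm** *Solvable inference*

**Input:** $k\ge1$ and a nonempty sample $S$.

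**Output:** a DFA for $[S]_{\mathbf W,k}$.

**Method:**

1. Compute $S'=\sigma(S)$. Give all $u\in\Pr(S')$ the same colour $c(u)$.
2. For $j=1,\dots,t$:
   - for every $u=x_1\cdots x_l\in\Pr(S')$, form the word $\hat u=(c(\varepsilon),x_1)(c(x_1),x_2)\cdots(c(x_1\cdots x_{l-1}),x_l)$;
   - number the distinct pairs $(c(u),I_j(\hat u))$, and take these numbers as the new colours.
3. Build the automaton of Proposition 6 for $S'$, with the colours as classes.
4. Apply Proposition 4.

**Theorem 7.** *Every finite solvable monoid belongs to a variety of finite depth with deterministic polynomial inference. The output has at most $4\|S\|^3$ states, and the exponent in the running time does not depend on the monoid.*

**Proof.** We have $M\in\mathbf V_t\subseteq\mathbf W$, and $\mathbf W$ has finite depth. By (1) and induction, after round $j$ two prefixes have the same colour exactly when they are $\equiv_{\mathbf V_j}$-equivalent. Propositions 6 and 4 give correctness. They also give the number of states, since $\|S'\|\le2\|S\|$.

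Each round handles at most $\|S'\|$ words of length at most $\|S'\|$. These use at most $\|S'\|$ distinct letters in all, because each letter comes from an edge of the prefix tree. So the cost of a round is a polynomial of fixed degree, and $M$ affects only the constant factor. □

#### 4.1.1. Example

Let $M=\mathbb Z_2$, $k=1$ and $S=\{x_1^2x_2^2\cdots x_n^2\}$. The smallest language for $\langle\mathbb Z_2\rangle$ consists of the words in which every letter occurs an even number of times. It needs $2^n$ states.

The example follows only the $n$ cycles of length two at the origin of the Cayley graph of $\mathbb Z_2^n$. The smallest language for $\mathbf R_1*\langle\mathbb Z_2\rangle$ is therefore
$$x_1^2\,\{x_1^2\}^*\,x_2^2\,\{x_1^2,x_2^2\}^*\cdots x_n^2\,\{x_1^2,\dots,x_n^2\}^*,$$
which has a DFA with $O(n^2)$ states.

### 4.2. Smallest language containing a sample: DA and R

The positions of a word $w$ are $1,\dots,|w|$, together with the two ends $0$ and $|w|+1$. A *jump* is specified by a letter and a direction. It moves to the nearest occurrence of that letter strictly in that direction. If there is none, it runs to the end of the word and fails. A *ranker* is a sequence of jumps starting at one of the ends.

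**Definition 8.** Fix $r\ge1$. Let $J_0(w)$ consist of the two ends. Let $J_{j+1}(w)$ consist of $J_j(w)$ and all positions reached from it by one jump. The positions of $J_r(w)$ are *marked*, and their letters spell the *skeleton* $\operatorname{sk}(w)$. We put $u\approx_rv$ if $\operatorname{sk}(u)=\operatorname{sk}(v)$.

By induction on $j$, deleting unmarked positions changes neither the sets $J_j$ for $j\le r$ nor the outcome of a jump from $J_{r-1}$. In particular, rankers of length at most $r$ behave in the same way on $w$ and on $\operatorname{sk}(w)$. It follows that $u\approx_rv$ if and only if the same rankers of length at most $r$ succeed on both words, and they reach positions in the same relative order.

**Proposition 9.** *The relations $\approx_r$ are the congruences of a finitely generated variety $\mathbf T_r$, which preserves letters. Every monoid of $\mathbf{DA}$ belongs to some $\mathbf T_r$.*

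**Proof.** Over $n$ letters we have $|J_r(w)|\le2(2n+1)^r$, so the index is finite. Every letter of $w$ occurs in its skeleton.

Let $h$ be a morphism and $w'=x\,h(w)\,y$. Give each position of $w'$ its natural origin in $w$. The left end and the positions of $x$ have origin $0$. The right end and the positions of $y$ have origin $|w|+1$.

We claim that the origins of $J_j(w')$ lie in $J_j(w)$. Suppose that a jump to the next $b$ leads from a position with origin $p$ to one with origin $p'$, where $p<p'\le|w|$. The letter at $p'$ cannot occur strictly between $p$ and $p'$, since its image contains $b$. Thus one jump leads from $p$ to $p'$. Leftward jumps are symmetric, and the claim follows by induction.

So unmarked positions of $w$ produce only unmarked positions of $w'$, and $w'\approx_r x\,h(\operatorname{sk}(w))\,y$. Hence $\approx_r$ is a congruence preserved by morphisms, and it defines a locally finite variety $\mathbf T_r$.

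Two rankers of length at most $r$ involve at most $2r$ letters, and erasing the other letters does not affect them. Two words are therefore equivalent as soon as all their projections onto at most $2r$ letters are. So $\mathbf T_r$ is generated by $X^*/{\approx_r}$ with $|X|=2r$.

Finally, a language recognized by a monoid of $\mathbf{DA}$ is definable in two-variable first-order logic with order [21]. Two words on which the same rankers of length at most $r$ succeed, in the same relative order, satisfy the same sentences of that logic of quantifier depth $r$ [22]. Apply these results to the preimages of the elements of $M\in\mathbf{DA}$ under a surjective morphism $X^*\to M$. For large $r$, they show that $M$ is a quotient of $X^*/{\approx_r}$. □

**Proposition 10.** *Each $\mathbf T_r$ has polynomial inference, with unambiguous automata, and has short examples.*

**Proof.** Let $\operatorname{sk}(w)=a_1\cdots a_m$. The marked positions determine $m+1$ gaps. Let $B_j$ be the set of letters $b$ such that no jump for $b$ from $J_{r-1}(w)$, successful or not, passes over the $j$-th gap. These sets depend only on the skeleton and are computable in polynomial time. We claim that the class of $w$ is
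$$B_0^*a_1B_1^*\cdots a_mB_m^*.\tag{2}$$

A word with the same skeleton lies in (2), since a jump for $b$ never passes over a $b$. Conversely, inserting letters of $B_j$ in the $j$-th gap of the skeleton changes no jump from $J_{r-1}$. So in any factorization of a word according to (2), the displayed letters are exactly the marked ones. This proves the claim and shows that the factorization is unique.

Thus each class has an unambiguous automaton with $m+1$ states. Take the union of these automata over the distinct classes of the sample, and apply Proposition 4.

If $|A|\ge2$, the words $\sigma(w)$ use $n\le3|A|^k$ letters. A class of $\sim_{\mathbf T_r,k}$ then has an automaton with at most $2(2n+1)^r|A|^k$ states. This bounds the length of its shortest word. □

For instance, with $r=1$ the word $abaacb$ has skeleton $abacb$, and its class is $a\,a^*\,b\,\{a,b\}^*\,a\,b^*\,c\,b^*\,b$.

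**Proposition 11** (compare [6,7]). *Every monoid of $\mathbf R$ belongs to a finitely generated variety with deterministic polynomial inference.*

**Proof.** Allow only rightward jumps in Definition 8. The proof of Proposition 9 again gives a finitely generated variety that preserves letters.

Under a morphism into $M\in\mathbf R$, the value of the successive prefixes of a word changes fewer than $|M|$ times. Each change happens at the first occurrence of its letter after the preceding change. For $r=|M|$, all these positions are marked, so deleting unmarked positions preserves the value. Hence $M$ belongs to the variety.

Whether a position is marked now depends only on the prefix that ends there. So $\operatorname{sk}(ub)=\operatorname{sk}(\operatorname{sk}(u)b)$ is either $\operatorname{sk}(u)$ or $\operatorname{sk}(u)b$. Take as states the prefixes of the skeletons of the sample, with the skeletons as final states. Let $b$ lead from $s$ to $\operatorname{sk}(sb)$ whenever this is a state. This DFA solves the base case, and Proposition 4 applies. □

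## 5. Limits of the method

### 5.1. Monoids outside DA

Let $X_n=\{a_1,b_1,\dots,a_n,b_n\}$. Let $K_n$ be the submonoid of words whose projection onto $\{a_i,b_i\}$ lies in $(a_ib_i)^*$ for every $i$. A word is *full* if it lies in $K_n$ and contains every letter. For $T\subseteq\{1,\dots,n\}$, put $a_T=\prod_{i\in T}a_i$ and $b_T=\prod_{i\in T}b_i$, so that $a_Tb_T\in K_n$. We use a fooling-set argument [5].

**Lemma 12.** *Let $M\notin\mathbf{DA}$ and let $w$ be full. Suppose that an automaton accepts only words $\equiv_M$-equivalent to $w$. Suppose also that for every $T$ it accepts a word $u_Ta_Tb_Tv_T$ with $u_T$ and $v_T$ full. Then it has at least $2^n$ states.*

**Proof.** Choose $x,y\in M$ such that $e=(xy)^\omega$ satisfies $exe\neq e$. Let $\varphi_i$ send $a_i$ to $ex$, $b_i$ to $y(xy)^{\omega-1}$, and all other letters to $1$. It sends every full word to $e$.

For each $T$, fix an accepting run and consider its state after $u_Ta_T$. Suppose that this state is the same for two sets $T\ne T'$, say with $i\in T\setminus T'$. Then $u_Ta_Tb_{T'}v_{T'}$ is accepted. But its image under $\varphi_i$ is $exe\neq\varphi_i(w)$. □

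**Proposition 13.** *Let $\mathbf W$ be a locally finite variety not contained in $\mathbf{DA}$.*

1. *For every $n$, some $\equiv_{\mathbf W}$-class over $X_n$ needs automata with at least $2^n$ states.*
2. *If $\mathbf W$ is finitely generated, this class can be chosen to contain a word of length $n^{O(1)}$.*

**Proof.** (1) Put $F=a_1b_1\cdots a_nb_n$, and apply Lemma 12 to the class of $F\,(\prod_Ta_Tb_T)\,F$.

(2) Let $\mathbf W=\langle N\rangle$. We first find a constant $c\ge2$ such that, for all $n$ and all $\varphi:X_n^*\to N$, every element of $\varphi(K_n)$ is the image of a word of $K_n$ of length at most $c$.

The *type* of $\varphi$ is the vector in $\mathbb N^{N\times N}$ that counts the indices $i$ with each value of $(\varphi(a_i),\varphi(b_i))$. Fix $s\in N$. By Dickson's lemma, the types of the morphisms with $s\in\varphi(K_n)$, for all $n$, have finitely many minimal elements. For each of them, choose a morphism and a word representing $s$. Renaming indices injectively turns this word into a representative of $s$ for any morphism of greater or equal type. Let $c$ bound the lengths of the finitely many chosen words.

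Apply Lemma 2 to $K_n$ and its words of length at most $c$. It gives a full word $E$ of length $O(n^c)$ such that
$$(Ea_Tb_TE)^\omega\equiv_NE\qquad\text{for every }T.$$
Lemma 12 applies to the class of $E$. □

In particular, adding the order of first appearance of the windows to the periodic families, as suggested in [7, Section 4.4], cannot make their automata polynomial. The resulting variety is still finitely generated and contains a nontrivial group.

### 5.2. Monoids of DA outside R

**Proposition 14.** *Let $N\in\mathbf{DA}\setminus\mathbf R$. For every $n$ there is a sample $S$ of size $O(n^3)$, over $O(n)$ letters, such that every DFA for $[S]_{\langle N\rangle}$ has at least $2^n-1$ states.*

**Proof.** We construct a prefix that stores $n$ bits, and $n$ suffixes each of which makes exactly one bit matter. Fix $r$ with $N\in\mathbf T_r$.

For $j\ge1$, call a word *$j$-rich over $X$* if it is a product of $j$ words of $X^*$, each containing all letters of $X$. Every word of $X^*$ is $0$-rich. If $p$ and $s$ are $r$-rich over $X$, then
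$$pzs\equiv_Nps\qquad\text{for all }z\in X^*.\tag{3}$$
Indeed, by induction on $j\le r$, the positions of $J_j(pzs)$ other than the ends lie in the first $j$ blocks of $p$ or the last $j$ blocks of $s$. So no position of $z$ is marked.

Say that $N$ *forgets at level $j$* if (3) holds, over every alphabet, whenever $p$ is $2r$-rich and $s$ is $j$-rich. It forgets at level $r$. It does not forget at level $0$, because $(xy)^{2r\omega}x\not\equiv_N(xy)^{2r\omega}$. Choose $j$ such that $N$ forgets at level $j+1$ but not at level $j$. There are then an alphabet $Y$ and words over $Y$ with
$$pz_0s\not\equiv_Npz_1s,\qquad p\text{ being }2r\text{-rich and }s\text{ being }j\text{-rich}.\tag{4}$$

Take disjoint copies $Y_1,\dots,Y_n$ of $Y$, with union $X$, and write $w^{(i)}$ for the $i$-th copy of a word $w$. Let the word $y$ list the letters of $Y$, and put
$$R_i=(y^{(i)}y^{(i+1)}\cdots y^{(n)})^{2r},\qquad R_{n+1}=\varepsilon,\qquad F_i=\prod_{l\ne i}y^{(l)}.$$
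Let $\tilde s_i$ be obtained from $s^{(i)}$ by inserting $F_i$ after every letter. It is $j$-rich over $X$. For $\beta\in\{0,1\}^n$, define
$$U_\beta=R_1(pz_{\beta_1})^{(1)}R_2(pz_{\beta_2})^{(2)}\cdots R_n(pz_{\beta_n})^{(n)},\qquad s_i=R_{i+1}F_i\tilde s_i.$$
We claim that
$$U_\beta s_i\equiv_NU_{\beta'}s_i\iff\beta_i=\beta'_i.\tag{5}$$

We can write
$$U_\beta s_i=R_1\,z\,\bigl[(pz_{\beta_i})^{(i)}R_{i+1}\,z'\,R_{i+1}F_i\,\tilde s_i\bigr],$$
where $z'$ uses only letters of $Y_{i+1}\cup\dots\cup Y_n$. The part of the bracket before $\tilde s_i$ contains every letter of $X$, so the bracket is $(j+1)$-rich. Since $N$ forgets at level $j+1$, we may delete $z$. By (3), applied over $Y_{i+1}\cup\dots\cup Y_n$, we may also delete $z'$. What remains depends only on $\beta_i$, which proves one implication.

Conversely, suppose that the two words are equivalent and $\beta_i\neq\beta_i'$. Projecting onto $Y_i$ gives $y^{2ri}pz_0s\equiv_Ny^{2ri}pz_1s$. Since $p$ is a product of two $r$-rich words, (3) gives $py^{2ri}p\equiv_Np$. Multiplying on the left by $p$ now contradicts (4). This proves (5).

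Take new letters $d_1,\dots,d_n$ and let $S=\{U_{0\cdots0}\,s_id_i:1\le i\le n\}$. The monoid $N$ is not a group, so it has an idempotent other than $1$, and $\langle N\rangle$ preserves letters. Hence $U_\beta s_id_i$ can only be equivalent to the $i$-th word of $S$. By (5), it is equivalent to that word exactly when $\beta_i=0$.

The $2^n$ words $U_\beta$ therefore have distinct residuals in $[S]_{\langle N\rangle}$, and at most one of these is empty. Finally, $|U_\beta|=O(n^2)$ and $|s_i|=O(n)$. □

### 5.3. Nonsolvable monoids

By Proposition 6, every finite monoid lies in a variety of finite depth with small automata. For nonsolvable monoids, the difficulty is to compute them.

Fix a nonabelian finite simple group $G$, an element $g_0\neq1$ of $G$, and a finite monoid $N$ that $G$ divides. Put $d=|N|$. Let $C=\{c_g:g\in G\}$ be a set of letters. A morphism into $G$ is *standard* if it sends each $c_g$ to $g$. A morphism onto a simple group dividing $N$ is *exceptional* if no isomorphism from that group to $G$ makes it standard.

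**Lemma 15.** *For every function $f:G^m\to G$ there is a group word $w_f$ over $C\cup\{y_1,\dots,y_m\}$ such that*

1. *$\psi(w_f)=f(\psi(y_1),\dots,\psi(y_m))$ for every standard $\psi$;*
2. *$\psi(w_f)=1$ for every exceptional $\psi$.*

**Proof.** The free group $F$ on these letters has finitely many normal subgroups whose quotients are simple groups dividing $N$. Let $H_1,\dots,H_l$ be those with nonabelian quotient. By Hall's lemma [10], a group maps onto the product of its quotients by distinct normal subgroups when these quotients are finite, simple and nonabelian. So $F\to\prod_iF/H_i$ is onto. The product is perfect, so the commutator subgroup $[F,F]$ also maps onto it.

Distinct standard morphisms have distinct kernels, because $y_ic_g^{-1}$ is in the kernel exactly when $y_i$ is sent to $g$. No exceptional morphism has one of these kernels. We may thus choose $w_f\in[F,F]$ with the prescribed values modulo all the $H_i$. It also vanishes in every abelian quotient. □

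**Lemma 16.** *From a formula $\Phi$ in 3-CNF one can compute in polynomial time an alphabet $X\supseteq C$, a word $E\in X^*$ and a morphism $\Theta:X^*\to X^*$ such that*

1. *if $\Phi$ is satisfiable, then $\psi\circ\Theta=\psi$ for some standard $\psi:X^*\to G$;*
2. *if $\Phi$ is unsatisfiable, then $E\,\Theta(u)\equiv_NE$ for all $u\in X^*$.*

**Proof.** *A word for conjunction.* Let $f(y,y')$ be $y$ if $y'=g_0$, and $1$ otherwise. Omitting the letters of $C$ from the notation, put
$$\gamma_0(y,y')=w_f(y,y')\,w_f(1,y')^{-1},\qquad \gamma(y,y')=\gamma_0(y,y')\,\gamma_0(y,1)^{-1}.$$
Under standard morphisms, $\gamma$ still computes $f$. In addition, $\gamma(1,y')=\gamma(y,1)=1$ holds in the free group.

*A word for the formula.* Let $Z$ be the nonempty set of variables of $\Phi$, and let $X=C\cup Z$. Under a standard morphism, regard $z\in Z$ as true if its image is not $1$. Lemma 15 provides two kinds of words, all of bounded length.

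- For each clause, take a word on $C$ and the variables of the clause whose standard value is $g_0$ if the clause is satisfied, and $1$ otherwise.
- For each $d$-tuple of letters of $Z$, repetitions allowed, substitute the tuple into the word for the constant function $G^d\to\{g_0\}$. We call the result a *guard*.

Combine all these words by $\gamma$ along a balanced binary tree, and call the result $\Omega$. There are polynomially many leaves, and each level multiplies the length by at most a constant. So $\Omega$ has polynomial length. In any group, $\Omega$ has value $1$ as soon as one leaf does.

Define $\theta(x)=\gamma(x,\Omega)$ for $x\in X$. Replacing each inverse letter $x^{-1}$ by $x^{\omega-1}$ makes $\theta$ an endomorphism of $X^*$, and changes no value in a group dividing $N$.

If $\Phi$ is satisfiable, let $\psi$ be a standard morphism that satisfies it. All leaves have value $g_0$, so $\psi(\Omega)=g_0$ and $\psi\circ\theta=\psi$.

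Suppose that $\Phi$ is unsatisfiable, and let $\psi$ map $X^*$ onto a simple group dividing $N$. If $\psi$ is not exceptional, some clause word has value $1$. If it is exceptional, choose a $d$-tuple from $Z$ that takes all the values in $\psi(Z)$. This tuple and $C$ generate the group, so its guard has value $1$ by Lemma 15(2). In both cases $\psi\circ\theta$ is trivial.

Consequently, if $\psi$ maps $X^*$ onto a nontrivial subgroup $H$ of $N$, then the image of $\psi\circ\theta$ lies in a maximal normal subgroup of $H$. The image shrinks at each repetition until it is trivial. Hence, when $\Phi$ is unsatisfiable,
$$\psi\circ\theta^d\text{ is trivial for every morphism }\psi\text{ from }X^*\text{ into a subgroup of }N.\tag{6}$$

*From subgroups to the monoid.* Under a morphism into $N$, every element of the image is represented by a word of length less than $d$. Let $E$ be the word given by Lemma 2 for $K=X^*$ and these words. Define morphisms by
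$$\eta(x)=ExE,\qquad\Theta(x)=E\,\eta(\theta^d(x))\qquad(x\in X).$$
All these words have polynomial length, since $d$ is constant.

The word $E$ is an $\omega$-th power, so it has value $1$ in $G$. Thus $\psi\circ\theta=\psi$ implies $\psi\circ\Theta=\psi$, which proves (1).

For (2), let $\varphi:X^*\to N$. The rule $\psi(x)=\varphi(ExE)$ defines a morphism into the group $\varphi(EX^*E)$, whose identity is $\varphi(E)$. By (6),
$$\varphi(\Theta(x))=\psi(\theta^d(x))=\varphi(E)$$
for every letter $x$. Since $\varphi(E)$ is idempotent, (2) follows. □

**Theorem 17.** *If $\mathbf W$ has finite depth and contains a nonsolvable monoid, then deciding whether $u\equiv_{\mathbf W}v$ is coNP-hard, the alphabet being part of the input.*

**Proof.** By closure under division, $\mathbf W$ contains a nonabelian simple group $G$. Suppose that $\mathbf W\subseteq\langle M_t\rangle*\cdots*\langle M_1\rangle$, and let $N=G\times M_1\times\dots\times M_t$. Let $\mathbf N_0$ be the trivial variety and $\mathbf N_{j+1}=\langle N\rangle*\mathbf N_j$. Then $\mathbf W\subseteq\mathbf N_t$.

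Given $\Phi$, take $E$ and $\Theta$ from Lemma 16, and define
$$Q_0=\varepsilon,\qquad Q_{j+1}=Q_j\,\Theta^j(E).$$
Suppose that $\Phi$ is unsatisfiable. We show by induction that
$$Q_j\,\Theta^j(u)\equiv_{\mathbf N_j}Q_j\qquad\text{for all }u\in X^*.\tag{7}$$
This is clear for $j=0$. If it holds for $j$, each $\Theta^j(x)$ labels a loop at the vertex $[Q_j]$ of the Cayley graph of $\mathbf N_j$. So there is a morphism $h$ with
$$\pi_{\mathbf N_j}(Q_j\Theta^j(u))=\pi_{\mathbf N_j}(Q_j)\,h(u)\qquad\text{for all }u.$$
The two sides of (7) for $j+1$ are $Q_j\Theta^j(E\Theta(u))$ and $Q_j\Theta^j(E)$. Both are $\equiv_{\mathbf N_j}$-equivalent to $Q_j$. Their edge sequences are $\pi_{\mathbf N_j}(Q_j)\,h(E\Theta(u))$ and $\pi_{\mathbf N_j}(Q_j)\,h(E)$, which are $\equiv_N$-equivalent by Lemma 16(2). Formula (1) completes the induction.

In particular, $Q_t\Theta^t(c_{g_0})\equiv_{\mathbf W}Q_t$ if $\Phi$ is unsatisfiable. If $\Phi$ is satisfiable, the morphism of Lemma 16(1) gives these two words the values $\psi(Q_t)g_0$ and $\psi(Q_t)$ in $G\in\mathbf W$, so they are not equivalent. Since $t$ is constant, both words can be computed in polynomial time. □

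### 5.4. The classification

The results above combine as follows.

**Theorem 18.** *Let $M$ be a finite monoid.*

**(a)** *If $M$ is solvable, it belongs to a variety of finite depth with deterministic polynomial inference. If $M$ is not solvable, it belongs to a variety of finite depth with polynomial inference if and only if $\mathrm P=\mathrm{NP}$.*

**(b)** *The following are equivalent:*

- *(i) $M\in\mathbf{DA}$;*
- *(ii) $M$ belongs to a finitely generated variety with polynomial inference;*
- *(iii) $M$ belongs to a locally finite variety with polynomial inference and short examples.*

**(c)** *$M$ belongs to a finitely generated variety with deterministic polynomial inference if and only if $M\in\mathbf R$.*

*The negative statements remain true if the alphabet is $\{a,b\}$ and time polynomial in $2^k+\|S\|$ is allowed.*

**Proof.** Each lower bound passes through Proposition 5, where the alphabet is $\{a,b\}$ and $2^k\le8|X|$. This gives the last assertion.

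(a) The first sentence is Theorem 7. If $\mathbf W$ has polynomial inference, we can decide $u\equiv_{\mathbf W}v$ in polynomial time: infer an automaton from the sample $\{\kappa(u)\}$ and run it on $\kappa(v)$. If $\mathbf W$ has finite depth and contains a nonsolvable $M$, Theorem 17 then gives $\mathrm P=\mathrm{NP}$.

Conversely, $u\not\equiv_Mv$ is witnessed by a morphism into $M$. So if $\mathrm P=\mathrm{NP}$, the relation $\equiv_M$ is decidable in polynomial time, and Propositions 6 and 4 apply to $\mathbf R_1*\langle M\rangle$.

(b) Propositions 9 and 10 show that (i) implies (ii) and (iii). Now let $M\notin\mathbf{DA}$ belong to a variety $\mathbf W$ as in (ii) or (iii). By Propositions 13 and 5, for every $n$ some class of $\sim_{\mathbf W,k}$, with $2^k=O(n)$, needs $2^n$ states.

This class can be taken to contain a word of length $n^{O(1)}$: in case (ii) by Proposition 13(2), and in case (iii) by hypothesis. On the sample consisting of that word, the inference algorithm would produce an automaton with $n^{O(1)}$ states for the class. This is a contradiction for large $n$.

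(c) One direction is Proposition 11. For the other, let $M\in\langle N\rangle$, where $\langle N\rangle$ has deterministic polynomial inference. By (b), $N\in\mathbf{DA}$. By Propositions 14 and 5, $N\in\mathbf R$. Hence $M\in\mathbf R$. □

## 6. Conclusions

After enlarging the base variety, the cascade method runs in polynomial time for every finite solvable monoid. Among varieties of finite depth it goes no further, unless $\mathrm P=\mathrm{NP}$. Finitely generated enlargements reach exactly $\mathbf{DA}$, or exactly $\mathbf R$ if deterministic automata are required. All three conditions can be checked on the multiplication table of the monoid.

For the dot-depth hierarchy, the base monoids of the first level are $\mathcal J$-trivial and lie in $\mathbf R$. From the second level on they include the syntactic monoid of $(ab)^*$, which is outside $\mathbf{DA}$. Polynomial inference remains possible for that monoid, but no variety containing it also has short examples.

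We have not settled whether some locally finite variety of infinite depth can contain a nonsolvable group and have polynomial inference. By Propositions 4–6, such a variety exists exactly when some locally finite variety containing a nonsolvable group has identities decidable in polynomial time.
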